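# A Rate-Optimal Two-Sample Test for the Law of Smooth, Irregularly Sampled Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well two populations of noisy, irregularly sampled time series can be compared through the entire law of their latent trajectories. The laws are arbitrary distributions on a known Hölder–Zygmund ball of smoothness \(s>0\). Errors are conditionally independent and centred, with a known variance bound. Observation times are independent of each other and of the trajectories, with densities bounded below. Error and time distributions are otherwise unknown and may differ between individuals. For every \(s\) and every list of observation counts we determine, up to constants, the minimax rate of testing and of estimation in Wasserstein distance. For \(s\le1\) and \(n\) series with Poisson-type counts of fixed mean, this rate is within a power of \(\log\log n\) of the rate \((\log n)^{-s}\) for complete noiseless curves. The optimal test represents each series by a signed measure on functions, and its level is guaranteed in finite samples, conditionally on the observation times.

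## 1 Introduction

A two-sample test asks whether two data sets share a generating mechanism. In longitudinal studies that mechanism is a random trajectory, seen at a few times and with error. Two hospitals can serve identical populations and still differ in their visit schedules and instruments, and a useful test has to ignore such differences.

Bellot and van der Schaar [1] argued that this uncertainty should be described for each individual separately. They represent each series by a Gaussian process posterior and compare Wasserstein barycenters. Their hypothesis concerns only the means. In their experiments, a classifier test of the full distribution reacts to a mere difference in noise level. We ask whether the full hypothesis can be tested with the robustness they sought. Writing \(P_X,P_Y\) for the laws of the latent trajectories and \(W\) for a Wasserstein distance over \(L^2[0,1]\), the problem is
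\[
\mathcal H_0:P_X=P_Y\qquad\text{versus}\qquad \mathcal H_1:W(P_X,P_Y)\ge\rho. \tag{1}
\]

With sparse sampling no trajectory can be recovered accurately, and averaging separate reconstructions does not remove their error. We therefore give up the requirement that an individual's representation be a probability measure. Each series is mapped to a *signed* measure on functions. Its expectation is a probability measure that can be far more concentrated around the true trajectory than any reconstruction. Its variance is large, and the size of the population pays for that.

Under the assumptions of Section 3, we prove three results.

- We give a test of (1) with finite-sample level that needs no model for the errors or the observation times, and we bound its power (Theorem 1).
- We prove a matching lower bound for every smoothness and arbitrary unequal observation counts (Theorem 2). This gives the full transition from sparse to dense sampling, which changes form at \(s=1\).
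- We find the minimax rate for Gaussian errors of known variance (Theorem 3), and hence the price of not knowing the error distribution.

**Related work.** For mean functions, the transition from sparse to dense sampling is understood for estimation [4], and minimax tests were studied recently in [14]. Tests of equality in distribution usually smooth each curve first [8, 22] or compare finitely many scores [16]. Zhu and Wang [23] explain the obstacles to testing equality of laws from sparse data, and test the one-time marginals instead. For fully observed curves, Wasserstein rates of order \((\log n)^{-s}\) appear in [11, 17].

The closest results concern populations of coins. With \(m\) tosses of each of \(n\) coins, the distribution of biases can be learned at rate \(1/m\) when \(m\lesssim\log n\) [18], and at rate \((m\log n)^{-1/2}\) over a range of larger \(m\) [20]. Finite-dimensional versions appear in [13, 18]. We borrow their idea of combining unbiased polynomial statistics with polynomial approximation. In our problem the dimension is infinite, the observation model is unknown, and the optimal degree must be shared among many scales. We know of no earlier matching bounds for this problem. Other borrowed tools are credited where they are used.

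## 2 Preliminaries

Constants \(c,C>0\) may change from line to line. They, and the constants implicit in \(\asymp\), depend only on the basis and on the parameters \(s,R,\sigma,\kappa\) introduced below.

**Trajectories.** Fix a sufficiently regular orthonormal wavelet basis \((\psi_{lk})\) of \(L^2[0,1]\) [5], with the scaling functions placed at level \(0\). Level \(l\ge0\) has \(D_l\) functions, where \(2^l\le D_l\le C2^l\). Each is bounded by \(C2^{l/2}\) and supported on an interval of length at most \(C2^{-l}\). Each point lies in at most \(C\) supports per level. The Hölder–Zygmund ball is
\[
\mathcal F=\Big\{x=\sum_{l,k}\theta_{lk}\psi_{lk}:\ |\theta_{lk}|\le a_l:=R\,2^{-l(s+1/2)}\Big\}.
\]
For non-integer \(s\) the corresponding norm is equivalent to the usual Hölder norm. The set \(\mathcal F\) is convex and uniformly bounded. We use two standard facts, valid for \(0<\eta\le1\) (see [7, Chapter 4] for these spaces).

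- (F1) \(\mathcal F\) contains an \(\eta\)-net for \(\|\cdot\|_\infty\) with at most \(\exp(C\eta^{-1/s})\) points.
- (F2) On any interval of length \(\eta\), each \(x\in\mathcal F\) is uniformly within \(C\eta^s\) of a polynomial of degree at most \(\lfloor s\rfloor\).

**Wasserstein distance.** For laws on \(L^2[0,1]\), let \(W_p(P,Q)=\inf(\mathbb E\|X-Y\|_{L^2}^p)^{1/p}\), the infimum being over couplings. We prove upper bounds for \(W_2\) and lower bounds for \(W_1\le W_2\). Let \(d\) be the \(L^2\) diameter of \(2\mathcal F\).

**Polar forms.** Let \(F\) be a polynomial of degree at most \(m\) on a Euclidean space. There is a unique symmetric function \(F^{[m]}\) of \(m\) vectors that is affine in each and equals \(F\) on the diagonal. By Taylor's formula, for *any* centre \(\theta\),
\[
F^{[m]}(V_1,\dots,V_m)=\sum_{S\subset\{1,\dots,m\}}\frac{\nabla^{|S|}F(\theta)\big[(V_j-\theta)_{j\in S}\big]}{(m)_{|S|}}. \tag{2}
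\]
Here \((m)_j=m!/(m-j)!\), and \((m)_j\ge(m!)^{j/m}\ge(m/e)^j\).

**Positive polynomial weights.** The following is a discrete form of the Fejér–Korovkin construction [10]. See [15] for the dependence of such approximations on dimension.

**Lemma 1.** *For each integer \(q\ge1\) there are points \(y_{q,u}\in[-1,1]\) and polynomials \(p_{q,u}\) of degree at most \(q\), for \(u=1,\dots,q+2\), such that on \([-1,1]\)*
\[
p_{q,u}\ge0,\qquad\sum_up_{q,u}=1,\qquad\sum_up_{q,u}(w)(y_{q,u}-w)^2\le\pi^2/q^2.
\]
*Moreover \(|p_{q,u}^{(j)}(w)|\le(7q)^j\) for \(|w|\le1/2\) and all \(j\ge0\).*

## 3 Hypothesis test

We describe the first sample. The second is independent of it and satisfies the same assumptions, with its own size, counts, and time and error distributions. Individual \(i\le n\) provides times \(T_{ij}\in[0,1]\) and measurements
\[
Z_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad j=1,\dots,m_i.
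\]
The counts are fixed and ordered so that \(m_1\ge\dots\ge m_n\ge1\).

- **(A1)** Individuals are independent. Each \(X_i\) has law \(P_X\), supported on \(\mathcal F\), and is independent of its observation times.
- **(A2)** Given \(X_i\) and its times, the errors \(\epsilon_{ij}\) are independent, with mean zero and variance at most \(\sigma^2\), where \(\sigma>0\).
- **(A3)** The times are independent, and the law of each dominates \(\kappa\) times Lebesgue measure, where \(0<\kappa\le1\).

The law of an error may depend on \(i\), \(j\), the times and the trajectory. The law of a time may depend on \(i\) and \(j\), and needs no smoothness. The test uses only \(s\), \(R\) and \(\sigma\).

### 3.1 Robust test statistic

A *degree vector* is a list \(q=(q_0,\dots,q_J)\) of positive integers. Let \(\Psi(t)=(\psi_{lk}(t))_{l\le J,k}\) and \(\theta(x)=\int x\Psi\). For an index \(u=(u_{lk})\) with \(1\le u_{lk}\le q_l+2\), set
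\[
K_u(\theta)=\prod_{l\le J,\,k}p_{q_l,u_{lk}}\Big(\frac{\theta_{lk}}{2a_l}\Big),\qquad
y_u=\sum_{l\le J,\,k}2a_l\,y_{q_l,u_{lk}}\psi_{lk}\in2\mathcal F.
\]
Write \(K_u(x)\) for \(K_u(\theta(x))\). Each \(K_u\) has degree at most \(\deg q:=\sum_lD_lq_l\). By Lemma 1, for \(x\in\mathcal F\) the numbers \(K_u(x)\) form a probability vector, and
\[
\sum_uK_u(x)\|y_u-x\|_{L^2}^2\le\delta(q)^2:=\sum_{l\le J}\frac{4\pi^2D_la_l^2}{q_l^2}+\sum_{l>J}D_la_l^2\asymp\sum_{l\le J}\frac{4^{-ls}}{q_l^2}+4^{-Js}. \tag{3}
\]

A series with \(m\ge\deg q\) times \(t\) and measurements \(z\) is represented by the signed measure that gives \(y_u\) the weight
\[
g_u(t,z)=K_u^{[m]}\big(z_1\Psi(t_1),\dots,z_m\Psi(t_m)\big).
\]
This weight is affine in each measurement, so errors satisfying (A2) do not affect its mean.

A *plan* consists of a degree vector \(q\), an integer \(m\ge\deg q\), a set of \(N\ge1\) individuals, and \(m\) observations \((t_i,z_i)\) from each of them. Put \(\hat p_u=N^{-1}\sum_ig_u(t_i,z_i)\). Let \(\hat P\) be the law on the \(y_u\) given by a probability vector nearest to \(\hat p\) in \(\ell^1\). With \(\xi\) standard normal in \(\mathbb R^m\), define
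\[
G_u(t,x)=\mathbb E_\xi\, g_u(t,x(t)+\sigma\xi)^2,
\]
\[
\Delta=\sum_u\Big\{\sup_{x\in\mathcal F}\Big|\frac1N\sum_ig_u(t_i,x(t_i))-K_u(x)\Big|+\frac1N\sup_{x\in\mathcal F}\Big(\sum_iG_u(t_i,x)\Big)^{1/2}\Big\}.
\]
The *radius* of the plan is \(\hat\rho=\delta(q)+d\sqrt\Delta\). It depends on the data only through the times. We also allow a trivial plan, with \(\hat P\) the point mass at \(0\) and \(\hat\rho=d\).

In the spirit of optimal recovery [6], we choose in each sample a plan of smallest radius among the finitely many available, breaking ties by a fixed rule. The test rejects \(\mathcal H_0\) when
\[
\frac{W_2(\hat P_X,\hat P_Y)}{\hat\rho_X+\hat\rho_Y}>\alpha^{-1/2}. \tag{4}
\]

### 3.2 Power and the minimax rate

For real \(L,m\ge1\), let \(\lambda=\log(e+L^{2s+1}/m)\) and \(r(L,m)=b(m)+v(L,m)\), where

| | \(b(m)\) | \(v(L,m)\) |
|---|---|---|
| \(s<1\) | \(m^{-s}\) | \((\lambda/L)^s\) |
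| \(s=1\) | \((\log(em))^{3/2}/m\) | \(\lambda^{5/2}/L\) |
| \(s>1\) | \(1/m\) | \(L^{-s}+L^{-1}\log\big(1+(L/m)^{(s-1)/(2s)}\big)\) |

Up to constant factors, \(r\) is nonincreasing in each argument and is unchanged when an argument is multiplied by a constant. Also \(r\le C\) and \(r\ge L^{-s}\) always, and \(r\asymp L^{-s}\) when \(m\ge L^{2s+1}\). Define
\[
r_X=\min_{1\le i\le n}r\big(\log(ei),\,m_i\big), \tag{5}
\]
and define \(r_Y\) in the same way from the second sample.

**Theorem 1.** *Under (A1) and (A2), \(\mathbb E[W_2^2(\hat P_X,P_X)\mid\text{times}]\le\hat\rho_X^2\), and the test (4) has level \(\alpha\) conditionally on the times. If (A3) also holds, then \(\mathbb E\hat\rho_X^2\le Cr_X^2\), and the power is at least*
\[
1-\frac{C(r_X+r_Y)^2}{\alpha\,W_2^2(P_X,P_Y)}.
\]

**Theorem 2.** *For each \(\gamma\in(0,1)\) there is \(c_\gamma>0\), independent of the sample sizes and counts, such that in the model (A1)–(A3) every level \(\alpha\) test has power at most \(\alpha+\gamma\) at some alternative with*
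\[
W_1(P_X,P_Y)\ge c_\gamma(r_X+r_Y).
\]
*Every estimator \(\tilde P\) of \(P_X\) has worst-case risk \(\mathbb EW_1(\tilde P,P_X)\ge cr_X\). Both statements hold even if the times are known to be uniform.*

For both \(W_1\) and \(W_2\), the minimax separation rate is therefore \(r_X+r_Y\) and the minimax estimation rate is \(r_X\). By (5), a sample with unequal counts is worth as much as its best subsample with equal counts. Uniformly consistent estimation is possible exactly when, for every \(k\), the number of individuals with at least \(k\) observations diverges.

**Corollary 1.** *Let \(L=\log(en)\).*

*(i) If all counts equal \(m\), then \(r_X\asymp r(L,m)\). The rate \(L^{-s}\) is attained if and only if \(m\gtrsim L^{2s+1}\). For \(s>1\) there are three phases:*
\[
r_X\asymp\begin{cases}m^{-1},&m\le L,\\ L^{-\frac{s+1}{2s}}m^{-\frac{s-1}{2s}},&L\le m\le L^{2s+1},\\ L^{-s},&m\ge L^{2s+1}.\end{cases}
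\]

*(ii) Suppose the counts, before ordering, are i.i.d. \(1+\mathrm{Poisson}(\mu)\) for a fixed \(\mu>0\), and (A1)–(A3) hold given the counts. With probability tending to one, and with constants depending also on \(\mu\),*
\[
r_X\asymp\Big(\frac{\log L}{L}\Big)^{\min(s,1)}\quad(s\ne1),\qquad r_X\asymp\frac{(\log L)^{5/2}}{L}\quad(s=1).
\]

**Remark.** Take equal counts \(m\). Suppose a rule maps each series, on its own, to a reconstructed curve or a posterior, and these probability measures are then averaged. If \(P_X\) is a point mass at \(x\), the \(W_1\) risk equals the \(L^2\) risk of a randomized estimator of \(x\) from one series. In the worst case this is at least \(cm^{-s/(2s+1)}\), the classical regression bound [19], however large \(n\) is. For \(s>1\) and \(m\le\log n\), the signed representation achieves \(1/m\).

## 4 Choice of degrees and the price of robustness

Raising the degrees reduces \(\delta(q)\), but two constraints limit them. The degree cannot exceed the number of observations. In addition, the variance must be small relative to the number of individuals. We will see that its logarithm is controlled by
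\[
H(q,m)=\sum_{l\le J}2^l\Big[\log(2+q_l)+q_l\log\Big(1+\frac{q_l2^{l(2s+1)}}{m}\Big)\Big].
\]
These two constraints produce the two terms of the rate.

**Lemma 2.** *For all real \(L,m\ge1\) there are degree vectors \(q'\) and \(q''\) with*
\[
\deg q'\le Cm,\quad\delta(q')\le Cb(m),\qquad H(q'',m)\le CL,\quad\delta(q'')\le Cv(L,m).
\]
*Their coordinatewise minimum \(q\), taken over the common levels, satisfies \(\deg q\le Cm\), \(H(q,m)\le CL\) and \(\delta(q)\le Cr(L,m)\).*

With Gaussian errors of known variance, every power of \(X_i(T_{ij})\) has an unbiased estimator. The degree constraint is then replaced by the error of interpolating between the observation times.

**Theorem 3.** *Assume (A1) and (A3), and let the errors be independent \(N(0,\sigma^2)\), independent of trajectories and times, with \(\sigma\) known. The minimax estimation and separation rates, in \(W_1\) and in \(W_2\), are \(r_X^G\) and \(r_X^G+r_Y^G\), where*
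\[
r_X^G=\min_{1\le i\le n}\big\{m_i^{-s}+v(\log(ei),m_i)\big\}.
\]

Thus not knowing the error distribution costs nothing when \(s<1\). With equal counts it also costs nothing, for any \(s\), once \(m\gtrsim\log n\).

## 5 Conclusions

The law of a trajectory in a Hölder–Zygmund ball can be tested and learned under noise and sampling patterns that vary between individuals, and we have determined the optimal rate for every list of observation counts. The rates are at best logarithmic in \(n\), as they already are for complete curves.

The results concern statistical limits. The choice of plan is an exhaustive search, the constants are not optimized, and we do not adapt to unknown \(s\) or \(R\). Laws of unbounded support, including untruncated Gaussian processes, and observation times that depend on the trajectory are not covered.

## Appendix A: Upper bounds

### Proof of Lemma 1

Let \(Q=q+2\) and \(s_j=\sin(j\pi/Q)\), and put
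\[
\mathcal K(\phi)=\Big|\sum_{j=1}^{Q-1}s_je^{\mathrm ij\phi}\Big|^2\Big/\sum_{j=1}^{Q-1}s_j^2 .
\]
This is an even, nonnegative trigonometric polynomial of degree \(q\) with mean \(1\). Since \(s_{j-1}+s_{j+1}=2\cos(\pi/Q)s_j\), the mean of \(\mathcal K(\phi)\cos\phi\) is \(\cos(\pi/Q)\). With \(\phi_u=2\pi u/Q\), define
\[
y_{q,u}=\cos\phi_u,\qquad p_{q,u}(\cos\phi)=\frac{\mathcal K(\phi-\phi_u)+\mathcal K(\phi+\phi_u)}{2Q}.
\]
The right side is even in \(\phi\), so it is a polynomial in \(\cos\phi\) of degree at most \(q\).

Averaging over the \(\phi_u\) is exact for trigonometric polynomials of degree below \(Q\). Hence the weights sum to one. Since \((\cos\phi-\cos\phi_u)^2\le2-2\cos(\phi\pm\phi_u)\), the mean squared error is at most \(2-2\cos(\pi/Q)\le\pi^2/q^2\).

A trigonometric polynomial of degree \(q\) bounded by \(1\) on the real line is bounded by \(e^{q|\operatorname{Im}\phi|}\) in the complex plane. On \(|z|\le3/4\) we have \(|\arccos'z|\le2\). So \(|p_{q,u}(z)|\le e^{2q|z-w|}\) whenever \(|w|\le1/2\) is real and \(|z-w|\le1/4\). For \(1\le j\le q\), Cauchy's estimate with radius \(j/(4q)\) gives
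\[
|p^{(j)}_{q,u}(w)|\le j!\,e^{j/2}(4q/j)^j\le(7q)^j.
\]
The other values of \(j\) are immediate. ∎

### Proof of Lemma 2

We may use real \(q_l\ge1\), since rounding down at most doubles \(\delta\). By (3), the value of \(\delta\) at a coordinatewise minimum is at most \(C\) times the sum of the two values. Both \(\deg\) and \(H\) are monotone in \(q\). This proves the last assertion. Put \(\zeta=(1+s)/2\).

*Construction of \(q'\).* Take
\[
\begin{array}{lll}
s<1:&2^J\asymp m,&q_l=2^{\zeta(J-l)};\\
s=1:&2^J\asymp m/\log(em),&q_l=2^{J-l};\\
s>1:&2^{Js}\le m<2^{(J+1)s},&q_l=m2^{-\zeta l}.
\end{array}
\]
For \(s\neq1\), the sum \(\sum_l2^lq_l\) and the sum in (3) are geometric, because \(\zeta\) lies strictly between \(s\) and \(1\). They give the stated bounds. For \(s=1\) we have \(\deg q\asymp(J+1)2^J\) and \(\delta^2\asymp(J+1)4^{-J}\), with \(J+1\le C\log(em)\).

*Construction of \(q''\) for \(s<1\).* Take \(2^J\asymp L/\lambda\) and \(q_l=2^{\zeta(J-l)}\). Then \(q_l2^{l(2s+1)}\le CL^{2s+1}\), so \(H\le C\lambda\sum_l2^lq_l\le CL\). Also \(\delta\le C2^{-Js}\le Cv\).

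*Construction of \(q''\) for \(s=1\).* Take \(2^J\asymp L/\lambda^2\) and \(q_{J-j}=2^{j+(j-\lambda)_+/2}\). Then \(\delta^2\le C\lambda4^{-J}\le Cv^2\), and \(\sum_l2^l\log(2+q_l)\le C2^J\). For \(l=J-j\),
\[
2^lq_l=2^{J+(j-\lambda)_+/2},\qquad q_l2^{3l}/m\le C\,4^{\lambda-j}\,2^{(j-\lambda)_+/2}.
\]
In the second part of \(H\), a level with \(j\le\lambda\) therefore contributes at most \(C\lambda2^J\), and a level with \(j>\lambda\) at most \(C2^J2^{-(j-\lambda)}\). Hence \(H\le C\lambda^22^J\le CL\).

*Construction of \(q''\) for \(s>1\).* Let \(\varepsilon=\min(1,v)\asymp v\), and define \(J\) by \(2^{Js}\le1/\varepsilon<2^{(J+1)s}\). Then \(2^J\le L\). Put
\[
w=\max\{1,(m/L)^{1/(2s)}\},\qquad x_l=2^l/w,\qquad \mu_l=\max(x_l,1/x_l)^\eta,\qquad\eta=\tfrac12\min(1,s-1),
\]
and take
\[
q_l=\min\big\{2^{(s+1)(J-l)},\ \varepsilon^{-1}2^{-ls}\mu_l\big\}\ge1.
\]
Geometric sums give \(\delta\le C\varepsilon\) and \(\sum_l2^l\log(2+q_l)\le C2^J\). The second part of \(H\) is at most
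\[
\frac{w^{1-s}}{\varepsilon}\sum_lx_l^{1-s}\mu_l\log\big(1+Bx_l^{s+1}\mu_l\big),\qquad B=\frac{w^{s+1}}{m\varepsilon}.
\]

If \(m\ge L\), then \(\varepsilon\ge cw^{1-s}/L\), so the prefactor is at most \(CL\) and \(B\le C\). The terms are at most \(Cx_l^{2-2\eta}\) when \(x_l<1\), and at most \(Cx_l^{1-s+\eta}\log(2x_l)\) otherwise. Their sum is bounded.

If \(m<L\), then \(w=1\), all \(x_l\ge1\), \(\varepsilon\ge c\log(e+L/m)/L\) and \(B\le CL/m\). The sum is at most \(C\log(e+L/m)\).

In both cases \(H\le CL\). ∎

### Variance of the signed weights

Let \(\|\nabla^jF\|\) denote the Hilbert–Schmidt norm. Suppose \(|\theta_{lk}|\le a_l\) for all \(l\le J\) and \(k\), and \(\tau^2\le C/m\). Summing over multi-indices \(\iota\) and using the product form of \(K_u\) with Lemma 1,
\[
\sum_j\frac{\tau^{2j}\|\nabla^jK_u(\theta)\|^2}{j!}
=\sum_\iota\frac{\tau^{2|\iota|}(\partial^\iota K_u(\theta))^2}{\iota!}
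\le\prod_{l\le J}\Big(1+\frac{34\,q_l\tau^2}{a_l^2}\Big)^{q_lD_l}\le e^{CH(q,m)}. \tag{6}
\]
In the middle step we used \(\sum_{j\le q}A^j/j!\le(1+eA/q)^q\), which follows from \((q)_j\ge(q/e)^j\), with \(A=(7q_l\tau/(2a_l))^2\). The number of indices \(u\) is also at most \(e^{CH(q,m)}\).

**Lemma 3.** *If the time vectors \(t_1,\dots,t_N\) of a plan are independent and uniform on \([0,1]^m\), then*
\[
\mathbb E\Delta\le\exp\big(CH(q,m)+Cm^{1/(2s+1)}\big)\,N^{-s/(2s+1)}.
\]

**Proof.** Fix \(u\) and write \(H=H(q,m)\).

*Step 1: one trajectory.* Let \(T\) be uniform on \([0,1]^m\), \(x\in\mathcal F\) and \(0\le\varsigma\le\sqrt2\sigma\). The vectors \(V_j=(x(T_j)+\varsigma\xi_j)\Psi(T_j)\) are i.i.d. with mean \(\theta(x)\). By orthonormality their covariance is at most \(CI\). Centre (2) at \(\theta(x)\). This is the Hoeffding decomposition [9], and its terms are orthogonal. Thus \(g_u(T,x(T)+\varsigma\xi)\) has mean \(K_u(x)\), and by (6)
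\[
\mathbb E\,g_u(T,x(T)+\varsigma\xi)^2\le\sum_{j\le m}\frac{C^j\|\nabla^jK_u(\theta(x))\|^2}{j!\,(m)_j}\le e^{CH}. \tag{7}
\]

*Step 2: an envelope.* For real numbers \(A,B,w\), the Cauchy–Schwarz inequality gives
\[
(A+Bw)^2+\sigma^2B^2\le(1+w^2/\sigma^2)(A^2+2\sigma^2B^2).
\]
This compares two Gaussian second moments of an affine function. Applying it to one measurement at a time,
\[
G_u(t,x)\le\exp\big(m\|x-x'\|_\infty^2/\sigma^2\big)\,\mathbb E_\xi\,g_u(t,x'(t)+\sqrt2\sigma\xi)^2.
\]
Let \(M(t)^2=\sup_{x\in\mathcal F}G_u(t,x)\). Let \(x'\) range over a net of radius \(m^{-s/(2s+1)}\), and bound the maximum over the net by the sum. Then (F1) and (7) give
\[
\mathbb EM(T)^2\le\bar M^2:=\exp\big(CH+Cm^{1/(2s+1)}\big).
\]
So the second term of \(\Delta\) at index \(u\) has mean at most \(\bar MN^{-1/2}\).

*Step 3: uniform convergence.* Since \(g_u\) is affine in each measurement,
\[
G_u(t,x)=\sum_{S\subset\{1,\dots,m\}}\sigma^{2|S|}\big(\partial_Sg_u(t,x(t))\big)^2, \tag{8}
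\]
where \(\partial_S\) differentiates once in each \(z_j\) with \(j\in S\). Hence \(|g_u|\le M\) and \(|\nabla_zg_u|\le M/\sigma\) at every \(z=x(t)\) with \(x\in\mathcal F\). As \(\mathcal F\) is convex, the map \(x\mapsto g_u(t,x(t))\) is Lipschitz for \(\|\cdot\|_\infty\) with constant \(\sqrt m\,M(t)/\sigma\).

Now symmetrize, pass to an \(\eta\)-net, and apply the maximal inequality for finitely many Rademacher sums. The first term of \(\Delta\) at index \(u\) has mean at most
\[
C\bar M\big(\sqrt m\,\eta+\eta^{-1/(2s)}N^{-1/2}\big).
\]
Take \(\eta=N^{-s/(2s+1)}\), sum over \(u\), and absorb \(\sqrt m\) into the exponential. ∎

### Proof of Theorem 1

*Validity.* Condition on all the times, which fixes the plan. The trivial plan clearly satisfies the bound, so consider any other, and let \(\pi_u=\int K_u\,dP_X\).

By (A2), given \(X_i=x\) the weight \(g_u(t_i,z_i)\) has mean \(g_u(t_i,x(t_i))\). Its second moment is (8) with \(\sigma^{2|S|}\) replaced by a product of error variances, so it is at most \(G_u(t_i,x)\). The two terms of \(\Delta\) at index \(u\) therefore bound the bias and the standard deviation of \(\hat p_u\). Hence \(\mathbb E\|\hat p-\pi\|_1\le\Delta\).

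The weights of \(\hat P\) are within \(2\|\hat p-\pi\|_1\) of \(\pi\) in \(\ell^1\). Viewing \(\pi\) as a law on the \(y_u\), we get \(W_2^2(\hat P,\pi)\le d^2\|\hat p-\pi\|_1\). By (3), \(W_2(\pi,P_X)\le\delta(q)\). Minkowski's inequality gives the first claim. Under \(\mathcal H_0\) it follows that
\[
\mathbb E[W_2^2(\hat P_X,\hat P_Y)\mid\text{times}]\le(\hat\rho_X+\hat\rho_Y)^2,
\]
and Markov's inequality gives the level.

*Size of the radius.* Let \(i=n_0\) attain the minimum in (5), and put \(L=\log(en_0)\) and \(m=m_{n_0}\). For small constants \(c_1,c_2\), set
\[
L'=c_1L,\qquad m'=\min\{c_2m,(L')^{2s+1}\}.
\]
If \(L'<1\) or \(m'<1\), then \(r_X\ge c\) and the trivial plan suffices. Otherwise Lemma 2 gives \(q\) and a constant \(C_0\ge1\) with
\[
\delta(q)\le Cr(L',m'),\qquad H(q,m')\le CL',\qquad\deg q\le m'':=\lceil C_0m'\rceil.
\]
These constants do not depend on \(c_1\) or \(c_2\). Taking \(c_2=\kappa/(4C_0)\) ensures \(m''\le\kappa m/2\).

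By (A3), each time can be generated as follows. It is *marked* with probability \(\kappa\) and then drawn uniformly, and otherwise it is drawn from a residual law. Call \(i\le n_0\) *good* if at least \(m''\) of its first \(m\) times are marked. The marked fraction lies in \([0,1]\) and has mean \(\kappa\), so \(i\) is good with probability at least \(\kappa/2\). By Chernoff's bound there are at least \(N=\lceil\kappa n_0/4\rceil\) good individuals, except with probability \(e^{-\kappa n_0/16}\).

Consider the plan that uses the first \(m''\) marked observations of the first \(N\) good individuals. The marks are not observed, but this plan is among those searched, so its radius bounds \(\hat\rho_X\). Given the marks, its times are independent and uniform. Lemma 3 gives
\[
\mathbb E[\Delta\mid\text{marks}]\le e^{CL'}N^{-s/(2s+1)}\le Ce^{-cL}
\]
once \(c_1\) is small enough. With \(c_1,c_2\) now fixed, \(r(L',m')\le Cr(L,m)\). Since \(r_X\ge L^{-s}\),
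\[
\mathbb E\hat\rho_X^2\le2\delta(q)^2+Ce^{-cL}+d^2e^{-\kappa n_0/16}\le Cr_X^2.
\]

*Power.* If the test accepts, then
\[
W_2(P_X,P_Y)\le W_2(\hat P_X,P_X)+W_2(\hat P_Y,P_Y)+\alpha^{-1/2}(\hat\rho_X+\hat\rho_Y).
\]
The right side has second moment at most \(C(r_X+r_Y)^2/\alpha\). Markov's inequality completes the proof. ∎

### Proof of Corollary 1

Part (i) follows from the table and the monotonicity of \(r\) up to constants. For (ii), the Poisson tail at \(k\) is \(\exp(-(1+o(1))k\log k)\). So with probability tending to one,
\[
\frac{L}{3\log L}\le m_{\lceil\sqrt n\rceil}\le m_1\le\frac{2L}{\log L}.
\]
On this event \(r_X\asymp r(L,L/\log L)\), which has the stated order. ∎

## Appendix B: Lower bounds

Individuals with different counts are limited at different scales, and one construction must be hard for all of them at once. We hide a bit at each scale by moment matching [12, 21], and let the hypothesis depend only on the parity of these bits. Laws with equal low-order marginals, and their composition, are familiar from secret sharing and approximate degree [2, 3].

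We use the Varshamov–Gilbert bound [19, Lemma 2.9]: for \(D\ge8\), the cube \(\{0,1\}^D\) contains at least \(2^{D/8}\) points at pairwise Hamming distance at least \(D/8\).

**Lemma 4.** *Let \(D,q\ge1\) be integers.*

*(a) There are two laws on \(\{0,1\}^D\) that agree on every set of at most \(D/100\) coordinates and whose supports are at Hamming distance at least \(D/8\).*

*(b) There are two finitely supported laws on \([-1,1]^D\) that have the same moments up to degree \(qD\) and whose supports are at Euclidean distance at least \(\sqrt D/(12q)\).*

**Proof.** Suppose a finite set has more points than the dimension of a function space containing the constants. Then some nonzero signed measure on the set annihilates the space. Its normalized positive and negative parts have disjoint supports and agree on the space.

For (a) with \(D<100\), use point masses at opposite corners. For \(D\ge100\), use a Varshamov–Gilbert set. There are at most \((100e)^{D/100}<2^{D/8}\) multilinear monomials of degree at most \(D/100\).

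For (b), a ball of radius \(\eta\sqrt D\) has volume at most \((\eta\sqrt{2\pi e})^D\). A maximal \(\sqrt D/(12q)\)-separated subset of the cube therefore has at least \((24q/\sqrt{2\pi e})^D\) points. This exceeds \((2eq)^D\ge\binom{qD+D}{D}\), the dimension of the polynomial space. ∎

Fix \(\beta\in(0,R]\) so small that every function with \(|\theta_{lk}|\le\beta2^{-l(s+1/2)}\) for all \(l,k\) is bounded by \(\sigma\). A *block* is a pair \((\pi^0,\pi^1)\) of finitely supported laws on such functions, using a specified finite set of levels. It has

- *order* \(\nu>0\) if the two laws agree on polynomials in the coefficients of degree at most \(\nu\);
- *amplitude* \(A\) if all functions in the two supports are bounded by \(A\);
- *gap* equal to the \(L^2\) distance between the two supports.

**Lemma 5.** *Observe a function drawn from \(\pi^0\) or \(\pi^1\) at \(m\) fixed times with independent \(N(0,\sigma^2)\) errors. The total variation distance between the two laws of the data is at most \(\big(emA^2/(\sigma^2\nu)\big)^{\nu/2}\).*

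**Proof.** Let \(V=x(t)/\sigma\) and \(Q=mA^2/\sigma^2\ge|V|^2\). We may assume \(\nu\ge Q\). Let \(f_0,f_1\) be the densities of the rescaled data and \(\varphi\) the standard normal density. Expanding \(e^{\langle V,V'\rangle}\) gives
\[
4\,\mathrm{TV}^2\le\int\frac{(f_0-f_1)^2}{\varphi}=\sum_j\frac{\|\mathbb E_0V^{\otimes j}-\mathbb E_1V^{\otimes j}\|^2}{j!}\le4\sum_{j>\nu}\frac{Q^j}{j!}\le4\Big(\frac{eQ}{\nu}\Big)^\nu.\qquad∎
\]

### Proof of Theorem 2

All times are uniform. We first construct hard laws for the first sample. Let \(h\ge1\) be a large constant, to be chosen in terms of \(\gamma\). Below, \(c\) and \(C\) do not depend on \(h\). Let \(J\) be the smallest integer such that
\[
\varepsilon:=2^{-Js}\le r_X/(2h).
\]
Since \(r_X\le C\), we have \(J\to\infty\) as \(h\to\infty\), uniformly in the counts.

**Step 1: blocks.** We define blocks on disjoint sets of levels, each with gap at least \(c\varepsilon\).

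*The top block, for every \(s\).* At level \(J\) use coefficients \(\pm\beta2^{-J(s+1/2)}\), with signs from Lemma 4(a). This block has order \(2^J/100\) and amplitude \(C\varepsilon\).

At any level \(l\), rescaling Lemma 4(b) gives a block of order \(q2^l\), amplitude \(C2^{-ls}\) and gap at least \(c2^{-ls}/q\). We use these as follows.

*Further blocks for \(s>1\).* For each \(l<J\) take \(q=\lceil2^{(J-l)s}\rceil\). This block has order \(2^{l(1-s)}/\varepsilon\) and amplitude \(C2^{-ls}\).

*Further blocks for \(s=1\).* For each power of two \(\Lambda\ge1\) with \(2\Lambda-1\le J\), form one block on the levels \(J-j\), \(\Lambda\le j<2\Lambda\). At level \(J-j\) take \(q=\lceil2^j\sqrt\Lambda\rceil\), which gives a pair of order \(2^J\sqrt\Lambda\) and gap at least \(c\varepsilon/\sqrt\Lambda\). Draw \(\Lambda\) bits from one of the two laws in Lemma 4(a). At each level, draw independently from the law selected by its bit, and add the results.

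Words from the two laws differ in at least \(\Lambda/8\) bits, so by orthogonality the gap is at least \(c\varepsilon\). A monomial of degree at most \(\Lambda^{3/2}2^J/100\) has degree above \(2^J\sqrt\Lambda\) in at most \(\Lambda/100\) levels. Its conditional mean depends only on the bits of those levels. The block thus has order \(\Lambda^{3/2}2^J/100\). Its amplitude is \(C4^\Lambda\varepsilon\).

**Step 2: parity.** For \(a\in\{0,1\}\), define \(Q^a\) as follows. Choose one bit per block, uniformly subject to the bits having parity \(a\). Draw from each block independently according to its bit, and add the results. By orthogonality, the supports of \(Q^0\) and \(Q^1\) are at distance at least \(c\varepsilon\).

Fix any one block. The bits and draws of all the other blocks have the same joint law under \(Q^0\) and \(Q^1\). Given them, \(Q^0\) and \(Q^1\) are the two laws of the fixed block, in some order, shifted by a common function. So to bound the total variation for one individual, we may use whichever block suits that individual, provided the bound is uniform over shifts. The bounds below are. They also allow an additional shift at level \(J+1\) with the same coefficient bound.

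**Step 3: individuals with \(m_i<L_i^{2s+1}\), where \(L_i=\log(ei)\).** Write \(m=m_i\) and \(L=L_i\), and note that \(L^{2s+1}/m\ge e^\lambda/4\). We choose an error mechanism for which this individual's data under \(Q^0\) and \(Q^1\) satisfy
\[
\mathrm{TV}\le e^{-chL}. \tag{9}
\]
Since \(r(L,m)\ge2h\varepsilon\), at least one of the following cases holds.

*Case A: \(m^{-s}\ge h\varepsilon\).* Use Gaussian errors. The values at \(m\) given times involve at most \(Cm\le Ch^{-1/s}2^J\le D_J/100\) signs of the top block. So \(\mathrm{TV}=0\).

*Case B: \(s\ge1\) and \(b(m)\ge h\varepsilon\).* Let the measurements take the values \(\pm\sigma\), with conditional mean \(X(T_j)\). This satisfies (A2). Given the times, each outcome has probability \(\prod_j(1\pm X(t_j)/\sigma)/2\), a polynomial of degree at most \(m\) in the coefficients.

For \(s>1\), the block at level \(0\) has order \(1/\varepsilon\ge m\). For \(s=1\), we have \(2^J\ge hm/(\log(em))^{3/2}\), so \(J\ge\frac12\log(em)\) for large \(h\). The largest \(\Lambda\) is at least \(J/4\), and its block has order at least \(chm\ge m\). In both situations \(\mathrm{TV}=0\).

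*Case C: \(v(L,m)\ge h\varepsilon\).* Use Gaussian errors, for which shifts do not affect total variation. By Lemma 5, (9) holds for large \(h\) if some block and some \(\Theta\ge1\) satisfy
\[
\nu\Theta\ge chL,\qquad\frac{\nu}{mA^2}\ge ch\,e^{\Theta/2}. \tag{10}
\]

For \(s<1\), use the top block and \(\Theta=\lambda\). We have \(2^J\ge hL/\lambda\) and
\[
\frac{\nu}{mA^2}\ge\frac{c\,2^{J(2s+1)}}{m}\ge ch\,e^\lambda\lambda^{-(2s+1)}.
\]
This gives (10).

For \(s=1\), take \(\Theta=\lambda\). We have \(2^J\ge hL\lambda^{-5/2}\) and \(L\ge ce^{\lambda/3}\), so \(J\ge1+\lambda/4\) for large \(h\). Let \(\Lambda\) be the largest power of two not exceeding \(\max(1,\lambda/8)\). Then \(2\Lambda-1\le J\), \(\Lambda\ge\lambda/16\) and \(16^\Lambda\le16e^{0.35\lambda}\). The corresponding block has \(\nu\ge chL/\lambda\) and
\[
\frac{\nu}{mA^2}\ge\frac{c\,2^{3J}}{16^\Lambda m}\ge ch\,e^{0.65\lambda}\lambda^{-15/2}.
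\]
This gives (10).

For \(s>1\), take \(\Theta=\log(e+L/m)\) and \(w=\max\{1,(m/L)^{1/(2s)}\}\le L\). Considering \(m\ge L\) and \(m<L\) separately shows that
\[
v\le Cw^{1-s}\Theta/L\qquad\text{and}\qquad v\le Cw^{-s}.
\]
The second bound gives \(2^J>w\) for large \(h\). So there is a block at the level \(l<J\) with \(2^l\le w<2^{l+1}\). By the first bound, it has \(\nu\ge w^{1-s}/\varepsilon\ge chL/\Theta\). Also \(mA^2\le Cmw^{-2s}=C\min(m,L)\). Hence \(\nu/(mA^2)\ge ch\,e^\Theta/\Theta\), which gives (10).

**Step 4: the remaining individuals.** Let \(I=\{i:m_i\ge L_i^{2s+1}\}\), and give these individuals Gaussian errors. For \(i\in I\) we have \(2h\varepsilon\le r(L_i,m_i)\le CL_i^{-s}\), so \(L_i\le2^J/20\) for large \(h\). Thus \(|I|\le\exp(2^J/20)\). We handle these individuals by a birthday argument.

Using Varshamov–Gilbert signs at level \(J+1\), choose a set \(\Omega\) of at least \(\exp(2^J/6)\) functions at pairwise distance at least \(c\varepsilon\), with coefficients \(\pm\beta2^{-(J+1)(s+1/2)}\). Draw \(\omega\) uniformly from \(\Omega\), and define two kinds of laws on \(\mathcal F\):

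- \(\bar P\) is the law of \(\omega+x\), where \(x\sim Q^a\) and \(a\) is an independent fair bit.
- For \(f:\Omega\to\{0,1\}\), \(P_f\) is the law of \(\omega+x\), where \(x\sim Q^{f(\omega)}\).

Under \(\bar P\), the event \(a\ne f(\omega)\) has probability \(1/2\). On this event the function is at distance at least \(c\varepsilon\) from the support of \(P_f\). Therefore
\[
W_1(P_f,\bar P)\ge c\varepsilon\ge c\,r_X/h\qquad\text{for every }f. \tag{11}
\]

Let \(f\) be uniformly random, and compare the resulting law of the sample with its law under \(\bar P\). For each fixed \(f\), replace the data of every \(i\notin I\) by data generated under \(\bar P\). By (9) this changes the joint law by at most \(\sum_i(ei)^{-ch}\) in total variation. For \(i\in I\), if the \(\omega_i\) are distinct then the \(f(\omega_i)\) are independent fair bits, so even the complete trajectories have the same law as under \(\bar P\). Altogether,
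\[
\mathrm{TV}\le\sum_{i\ge1}(ei)^{-ch}+\frac{|I|^2}{|\Omega|}\le\sum_{i\ge1}(ei)^{-ch}+e^{-2^J/15}\le\gamma
\]
for large \(h\).

**Step 5: conclusion.** For testing, assume by symmetry that \(r_X\ge r_Y\). Generate the second sample from \(\bar P\), with Gaussian errors, under both hypotheses. A test with level \(\alpha\) at \((\bar P,\bar P)\) has average power at most \(\alpha+\gamma\) over the alternatives \((P_f,\bar P)\). With (11), this proves the testing claim.

For estimation take \(\gamma=1/2\). An estimator defines a test that rejects when \(W_1(\tilde P,\bar P)\) is at least half the bound in (11). Its two error probabilities sum to at least \(1/2\). So under \(\bar P\) or under some \(P_f\), the estimation error is at least half that bound with probability at least \(1/4\). ∎

## Appendix C: Proof of Theorem 3

**Lower bound.** Repeat the proof of Theorem 2 with \(r_X^G\) in place of \(r_X\). Only Cases A and C are needed, and both use Gaussian errors.

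**Upper bound.** Let \(i=n_0\) attain the minimum defining \(r_X^G\). Put \(L=\log(en_0)\), \(m=m_{n_0}\) and \(L'=c_1L\), with \(c_1\) small. We may assume that \(L\) and \(m\) exceed suitable constants, since otherwise a constant estimator suffices.

Take \(q''\) from Lemma 2 for \((L',m)\). Delete as few top levels as possible so that \(M:=(\lfloor s\rfloor+1)2^J\le\kappa m/96\). The resulting vector \(q\) satisfies
\[
\delta(q)\le C\big(m^{-s}+v(L',m)\big),\qquad H(q,m)\le CL',\qquad M\le CL'.
\]
The last bound holds because \(H(q,m)\ge2^J\).

*Regular individuals.* Divide \([0,1]\) into \(M\) equal cells and put \(\mu=\kappa m/(12M)\ge8\). Call \(i\le n_0\) *regular* if the middle third of every cell contains at least \(\mu/2\) of its first \(m\) times. We claim that this has probability at least \(2^{-M-1}\).

By (A3), the times can be given i.i.d. labels in \(\{0,\dots,M\}\), where each label \(a\ge1\) has probability \(\kappa/(3M)\) and forces the time into the middle third of cell \(a\). Extend the labels to an infinite sequence and read an independent \(\mathrm{Poisson}(m/4)\) number of them. The label counts are then independent. Each nonzero label has a count in \([\mu/2,3\mu/2]\) with probability at least \(1/2\), by Chebyshev's inequality. Label \(0\) has a count of at most \(m/2\) with probability at least \(1/2\), by Markov's inequality. If all these events occur, at most \(m\) labels were read and the individual is regular. This proves the claim.

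By Chernoff's bound, for small \(c_1\) the number \(N\) of regular individuals is at least \(ce^{L/2}\), except with probability \(Ce^{-cL}\). If \(N=0\), output the point mass at \(0\).

*Interpolation.* Condition on the times. For a regular individual, form \(\lceil\mu/2\rceil\) disjoint sets of observations, each containing one point from every middle third. For each set, interpolate by a polynomial on each of the \(2^J\) consecutive groups of \(\lfloor s\rfloor+1\) cells. Averaging the interpolants defines a linear map \(\mathcal I_i\). The Lagrange polynomials are uniformly bounded, so with (F2),
\[
\|\mathcal I_ix(t_i)-x\|_\infty\le C2^{-Js}\quad(x\in\mathcal F),\qquad\|\mathcal I_iz\|_{L^2}^2\le C|z|^2/m.
\]
Given \(X_i=x\), the vector \(\hat\theta_i=\theta(\mathcal I_iz_i)\) is therefore Gaussian with a known covariance \(\Sigma_i\preceq(C/m)I\). Its mean \(\tilde\theta_i(x)\) satisfies
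\[
|\tilde\theta_{i,lk}(x)|\le a_l+C2^{-Js-l/2}\le C_1a_l\qquad(l\le J).
\]
Construct \(K_u\) and \(y_u\) with \(C_1a_l\) in place of \(a_l\). Then the numbers \(K_u(\tilde\theta_i(x))\) form a probability vector, and
\[
\sum_uK_u(\tilde\theta_i(x))\|y_u-x\|_{L^2}^2\le C\delta(q)^2.
\]

*Signed weights.* Give individual \(i\) the real weights \(\mathbb E_\zeta K_u(\hat\theta_i+\mathrm i\zeta)\), where \(\zeta\sim N(0,\Sigma_i)\). Taylor's formula at \(\tilde\theta_i(x)\) expresses this weight as a Hermite expansion. Its mean is \(K_u(\tilde\theta_i(x))\), and its second moment is
\[
\sum_j\frac{\langle\nabla^jK_u,\Sigma_i^{\otimes j}\nabla^jK_u\rangle}{j!}\le e^{CL'}
\]
by (6), with derivatives evaluated at \(\tilde\theta_i(x)\).

Let \(\hat p\) be the average of these weights over the regular individuals. Its conditional mean \(\pi\) is a probability vector with \(W_2(\pi,P_X)\le C\delta(q)\), and
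\[
\mathbb E[\|\hat p-\pi\|_1\mid\text{times}]\le e^{CL'}N^{-1/2}.
\]
Project \(\hat p\) onto probability vectors as in Theorem 1. For small \(c_1\),
\[
\mathbb EW_2^2(\hat P,P_X)\le C\delta(q)^2+Ce^{-cL}\le C(r_X^G)^2.
\]
Finally, reject when \(W_2(\hat P_X,\hat P_Y)>C\alpha^{-1/2}(r_X^G+r_Y^G)\). Markov's inequality gives level \(\alpha\) and the power bound of Theorem 1 with \(r^G\) in place of \(r\). ∎
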